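\documentclass[10pt,aps,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Optimal Non-Adaptive Task Assignment in the Dense Limit of the Dawid-Skene Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A requester who crowdsources binary tasks chooses both the inference algorithm and the graph that assigns tasks to workers. We solve this joint optimization for the one-coin Dawid-Skene model in the dense limit of Schmidt and Zdeborov\'a, where each answer is weakly informative and each worker may give many. The assignment is non-adaptive, the number of workers and their workload are limited, and the reliabilities follow a known, bounded, non-degenerate prior of positive mean. We prove that the smallest error rate over all graphs and all estimators converges to the value of an explicit infinite-dimensional linear program, provided the workload is a vanishing fraction of the tasks. The lower bound holds without this proviso, and rests on a replica-symmetric formula that needs no randomness or block structure in the graph. The optimum is approached by linear-time message passing on a spatially coupled graph, so the optimized problem has no hard phase. For unbiased labels we solve the program in three regimes. Regular graphs are exactly optimal at all large budgets, and can be strictly sub-optimal at small ones. When the fraction of reliable workers tends to zero the optimum has a closed form, which stays below $1/2$ even in a region where no estimator beats guessing on a regular graph.
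\end{abstract}

\maketitle

\section{Introduction}

Running a crowdsourcing campaign involves two decisions: which worker is shown which task, and how the answers are turned into labels. The standard setting in which to study them is the model of Dawid and Skene (DS) \cite{DS}. In its one-coin version each of $M$ tasks has a hidden binary label, and each of $N$ workers answers correctly with a hidden probability of their own. The basic question is how small the fraction of wrong labels can be made with a given crowd and a given budget.

Karger, Oh and Shah \cite{KOS} answered it up to constant factors in the budget, in a minimax sense, using random regular graphs. Most exact results since then take the graph as given. Belief propagation \cite{LPI} is Bayes-optimal on random regular graphs of large enough redundancy \cite{Ok}, and the exact error exponent is known when every worker answers every task \cite{GLZ}. Particular departures from the regular design have also been studied, such as control questions \cite{LSI} and adaptive assignment \cite{KO}.

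Schmidt and Zdeborov\'a \cite{SZ} introduced a dense limit of the model, in which the answers are numerous and individually weak. With a uniformly random assignment it becomes a rank-one matrix estimation problem, whose Bayes-optimal error is known exactly \cite{LKZ,Miolane}. For crowds dominated by spammers they found a hard phase, in which approximate message passing (AMP) falls short of that error. Recent results on the symmetric Gaussian analogue show that low-degree polynomials do no better than AMP \cite{Li,FJSW}. In crowdsourcing, however, the requester chooses which entries of the matrix are observed. The phase diagram of \cite{SZ} describes one such choice.

In this paper we optimize over the choice. We consider non-adaptive assignments with a limited number of workers and a limited workload, and a known, bounded, non-degenerate prior of positive mean on the reliabilities. We show that in the dense limit no graph and no estimator can beat the value of a linear program built from two scalar Gaussian channels. If the workload is a small enough fraction of the tasks, a suitable graph lets message passing come arbitrarily close to this value in linear time. The result holds for each such prior and at each budget, with no unspecified constant.

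The main difficulty is the lower bound, which must hold for every graph. Replica-symmetric formulas for inhomogeneous matrix estimation are known for block-constant noise profiles and their limits \cite{BR,GKKZ}. An assignment graph can be sparse, irregular and full of short cycles, with no such limit. Our proof is an interpolation in the spirit of \cite{BM}. It borrows from Mourrat \cite{Mourrat} the idea that overlaps concentrate where the free energy is touched from above, and it uses a small net of local fields, as in \cite{BaMu}. The matching construction is by spatial coupling \cite{KRU}, analyzed with a potential function \cite{Yedla}; coupling was applied to rank-one estimation in \cite{Barbier}. Designing a graph by linear programming is a classical idea in coding theory \cite{RU}, where one optimizes within a random ensemble for a given decoder.

Section \ref{sec:model} defines the problem and states the main theorem. Section \ref{sec:lower} proves the lower bound, and section \ref{sec:upper} constructs the assignment and the algorithm. In section \ref{sec:regions} we solve the program in three regimes, for unbiased labels, and compare the optimum with regular graphs.

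\section{Task Assignment in the Dense Limit \label{sec:model}}

\subsection{Definition of the problem}

The reliabilities $\theta_1,\dots,\theta_N$ are drawn independently from a law $P_\theta$ on $[-1,1]$ that has positive mean and is not a point mass. The labels $v_1,\dots,v_M\in\{\pm1\}$ are independent of each other and of the reliabilities, and equal $-1$ with probability $\beta\in(0,1)$. Both priors are fixed and known. An \emph{assignment} is a set $E$ of worker-task pairs, chosen before any answer is seen. Given $\theta$ and $v$, the answers $Y_{ij}\in\{\pm1\}$, $(i,j)\in E$, are independent with
\begin{equation}
P(Y_{ij}=y\mid\theta,v)=\tfrac12(1+\eps\,\theta_iv_j\,y)\,.
\end{equation}
The error rate $\ER$ of an estimator is the expected fraction of wrong labels. The dense limit is $\eps\to0$.

Set $W_{ij}=\eps^2$ for $(i,j)\in E$ and $W_{ij}=0$ otherwise. We refer to sums of entries of $W$ as \emph{loads}. We call $E$ an \emph{$(L,R)$-assignment} if
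\begin{equation}
\sum_jW_{ij}\le R\quad\text{for every worker }i\,,\qquad NR\le LM\,.
\end{equation}
So a worker answers at most $R/\eps^2$ tasks, and the budget pays for $L/\eps^2$ answers per task on average. A sequence of such assignments is \emph{regular} if all row sums of $W$ tend to $R$ and all column sums tend to $L$, uniformly. In the notation of \cite{SZ} we have $\eps^2=\nu/N$, $L=1/\Delta$ and $R=\alpha/\Delta$. Unlike there, we do not tie $M$ to $\eps$.

\subsection{Reduction to a linear program}

Let $\zeta$ be a standard Gaussian variable, and define the scalar overlaps
\begin{equation}
T(t)=\E\big[\E[\theta\mid t\theta+\sqrt t\,\zeta]^2\big]\,,\qquad
G(s)=\E\big[\E[v\mid sv+\sqrt s\,\zeta]^2\big]\,.
\end{equation}
They are smooth on $[0,\infty)$ with positive derivatives, and $T(0)>0$. Let $\err(s)$ be the Bayes error for $v$ given $sv+\sqrt s\,\zeta$. It is continuous and non-increasing. Extend $T^{-1}$ by zero on $[0,T(0)]$ and $G^{-1}$ by zero on $[0,G(0)]$, and put
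\begin{equation}
\Psi_\theta(t)=\int_0^tT\,,\qquad \Psi_v(s)=\int_0^sG\,,\qquad A(x)=\int_0^xT^{-1}\,,\qquad B(y)=\int_0^yG^{-1}\,.
\end{equation}
These functions are convex and non-decreasing. They are conjugate in pairs: $\Psi_v(s)=\max_y\,[sy-B(y)]$ with the maximum at $y=G(s)$, and likewise for $\Psi_\theta$ and $A$. In particular, for $\xi\in[0,1]$ and $y\in[0,1)$,
\begin{equation}
sG(s)-\xi sy-\big[B(G(s))-B(y)\big]\ \ge\ \Psi_v(s)-\Psi_v(\xi s)\ \ge\ (1-\xi)\Psi_v(s)\,.
\label{eq:ray}
\end{equation}

The design problem becomes linear if we classify workers and tasks by how well they are known at the end. A \emph{plan} is a finitely supported function $\omega\ge0$ on $(0,T(R)]\times(0,\infty)$. One should read $M\omega(a,s)$ as the total load between the workers whose final overlap is $a$ and the tasks whose final signal-to-noise ratio is $s$. We call $a$ a \emph{level}. The corresponding numbers of workers and tasks, divided by $M$, are
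\begin{equation}
p(a)=\frac1R\sum_s\omega(a,s)\,,\qquad n(s)=\frac1s\sum_aa\,\omega(a,s)\,,\qquad n(0)=1-\sum_{s>0}n(s)\,.
\end{equation}
The plan is \emph{feasible} for $(L,R)$ if $\sum\omega\le L$, $n(0)\ge0$, and
\begin{equation}
\sum_{a,s}\omega(a,s)\big[aG(s)-x(a)y(s)\big]\ \ge\ \sum_ap(a)\big[A(a)-A(x(a))\big]+\sum_{s>0}n(s)\big[B(G(s))-B(y(s))\big]
\label{eq:lp}
\end{equation}
for all functions with $0\le x(a)\le a$ and $0\le y(s)\le G(s)$. Condition (\ref{eq:lp}) says that no less informed state has a higher replica-symmetric potential than the planned one. All these conditions are linear in $\omega$. The value of the program is
\begin{equation}
\ER^*(L,R)=\inf_{\omega\text{ feasible}}\ \sum_{s\ge0}n(s)\err(s)\,.
\end{equation}

\begin{theorem}\label{thm:main}
Fix the priors as above and $L,R,\eta>0$. There are $\eps_0>0$ and $C<\infty$ such that the following hold for all $\eps\le\eps_0$.

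(a) For every $M$, every $(L,R)$-assignment and every estimator, $\ER\ge\ER^*(L,R)-\eta$.

(b) For every $M\ge C/\eps^2$ there are an $(L,R)$-assignment and a message passing algorithm, using at most $C$ arithmetic operations per answer, with $\ER\le\ER^*(L,R)+\eta$.
\end{theorem}

Part (a) covers random assignments, by conditioning on the graph. The condition in (b) says that a full workload is at most a fraction $R/C$ of the tasks. Both parts therefore apply to graphs of small constant density, as in \cite{SZ}, and also to the sparse regime in which $\eps$ is small but fixed and $M\to\infty$.

\subsection{Elementary properties of the program}

\begin{lemma}\label{lem:lp}
(a) Each level of a feasible plan satisfies $a\le T(R\,\bar b(a))$, where $\bar b(a)$ is the average of $G(s)$ with weights $\omega(a,s)$.

(b) A plan with a single level $a$ satisfies (\ref{eq:lp}) if $\sum_sn(s)\Psi_v(s)\ge R^{-1}T^{-1}(a)\sum_sn(s)s$.

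(c) $\ER^*$ is continuous on $(0,\infty)^2$.
\end{lemma}

\begin{proof}
(a) Take $y=G$ in (\ref{eq:lp}), and lower $x$ infinitesimally at the level $a$ only.

(b) Write $x(a)=\xi a$ and apply (\ref{eq:ray}) for each $s$. The worker term is at most $(1-\xi)\,p(a)\,a\,T^{-1}(a)$, and $p(a)a=R^{-1}\sum_sn(s)s$.

(c) The gain $\Gamma=\err(0)-\ER^*$ is non-decreasing in $L$ and $R$. Multiplying a plan by $c\le1$ shows that $\Gamma(cL,R)\ge c\,\Gamma(L,R)$. For $R'>R$ let $\xi=\min_{t\le R'}T(tR/R')/T(t)$, which tends to $1$ as $R'/R\to1$ because $T(0)>0$. Then $T^{-1}(\xi u)\le(R/R')\,T^{-1}(u)$ for $u\le T(R')$, and hence
\[
\big[A(\xi a)-A(\xi x)\big]/R\ \le\ \xi\,\big[A(a)-A(x)\big]/R'\qquad\text{for }x\le a\le T(R')\,.
\]
So multiplying all levels by $\xi$ turns a plan feasible for $(L,R')$ into one feasible for $(L,R)$. This gives $\Gamma(L,R)\ge\xi\,\Gamma(L,R')$.
\end{proof}

\section{Bayes-Optimal Error on Arbitrary Graphs \label{sec:lower}}

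\subsection{The free energy}

Fix $D\ge1$. Until section \ref{sec:converse} we assume that $M\ge1/\eps$, that $N\le DM$, and that all row and column sums of $W$ are at most $D$. Nothing else is assumed about the graph. We write $w=W\one$ for the vector of row sums.

We allow two further observations of each worker $i$. The first is a set of $g_i/\eps^2$ answers to \emph{control tasks}, whose labels are known, with $g_i\le D$. The second is the value $X_i(h_i)=h_i\theta_i+b^{\rm M}_i(h_i)$, where the $b^{\rm M}_i$ are independent Brownian motions and $h_i\ge0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0$. They are uniform in the graph, in $g$, and in $h$ as long as $\max_ih_i$ stays bounded.

Let $\mathcal Z(h)$ be the likelihood ratio of all the observations with respect to the law they would have if $\theta$ were zero. The free energy is $F(h)=2\,\E\log\mathcal Z(h)$, twice a Kullback-Leibler divergence.

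\begin{theorem}\label{thm:rs}
Under these assumptions $F(h)=\max_{x,y}U_h(x,y)+o(M)$, where $x_i\in[0,\E\theta^2)$, $y_j\in[0,1)$ and
\begin{equation}
U_h(x,y)=\sum_{i,j}W_{ij}x_iy_j+\sum_i(g_i+h_i)x_i-\sum_iA(x_i)-\sum_jB(y_j)\,.
\end{equation}
\end{theorem}

For fixed $x$ the potential is maximized by $y=G(W^Tx)$, and for fixed $y$ by $x=T(g+h+Wy)$, with $G$ and $T$ acting on each coordinate. The maximum is therefore attained, at a pair that satisfies both equations.

In the proof we keep each of the $M$ tasks independently with probability $t$, and discard the answers to the others. Let $F(t,h)$ be the free energy of this model, averaged over the kept set. Write $\langle\cdot\rangle$ for the posterior average, $m_i=\langle\theta_i\rangle$ and $c_{ii'}=\langle\theta_i\theta_{i'}\rangle-m_im_{i'}$. We use the standard identities for Gaussian channels \cite{GSV,PP},
\begin{equation}
\partial_{h_i}F=\E\,m_i^2\,,\qquad \partial_{h_i}\partial_{h_{i'}}F=\E\,c_{ii'}^2\ \ge0\,.
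\label{eq:immse}
\end{equation}
For two independent posterior samples $\theta^1,\theta^2$ and any task $j$, kept or not, define the local overlap and its averages
\begin{equation}
Q_j=\sum_iW_{ij}\theta^1_i\theta^2_i\,,\qquad S_j=\langle Q_j\rangle=\sum_iW_{ij}m_i^2\,,\qquad s_j=\E S_j\,.
\end{equation}
Thus $s=W^T\nabla_hF\in[0,D]^M$.

\subsection{Adding one task}

Let $\delta_j$ be the free energy with task $j$ kept minus the free energy with it discarded, so that $\partial_tF=\sum_j\delta_j$. Let $e_j$ be the Bayes error for $v_j$ when task $j$ is kept.

\begin{lemma}\label{lem:cavity}
If $\sum_j\E\langle|Q_j-s_j|\rangle=o(M)$, then $\sum_j|\delta_j-\Psi_v(s_j)|=o(M)$ and $\sum_j|e_j-\err(s_j)|=o(M)$.
\end{lemma}

\begin{proof}
Fix $j$, and let $\langle\cdot\rangle_0$ be the posterior without the answers to $j$, with mean $m^0$. Products and sums over $i$ run over the workers assigned to $j$, and $\E_y$ is the uniform average over their answers $y$. Put
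\[
\Lambda_\pm(\theta)=\prod_i(1\pm\eps\theta_iy_i)\,,\qquad \Lambda=(1-\beta)\Lambda_++\beta\Lambda_-\,.
\]
Adding task $j$ multiplies the averaged law of $(\theta^1,\theta^2)$ by $\E_y[\Lambda(\theta^1)\Lambda(\theta^2)/\langle\Lambda\rangle_0]$. This is at least $e^{-2D}$ by Jensen's inequality, since $\E_y\log\Lambda(\theta)\ge\frac12\sum_i\log(1-\eps^2)\ge-D$ and $\E_y\log\langle\Lambda\rangle_0\le0$. So the hypothesis also holds with $\langle\cdot\rangle_0$ in place of $\langle\cdot\rangle$.

The quantities $\delta_j$ and $e_j$ are the expectations of
\begin{equation}
2\,\E_y\big[\langle\Lambda\rangle_0\log\langle\Lambda\rangle_0\big]\qquad\text{and}\qquad
\E_y\min\big\{(1-\beta)\langle\Lambda_+\rangle_0,\ \beta\langle\Lambda_-\rangle_0\big\}\,.
\label{eq:two}
\end{equation}
Both are bounded, because $\E_y\Lambda_\pm^2\le e^D$. By Markov's inequality and compactness it is enough to show that they tend to $\Psi_v(s)$ and $\err(s)$ along any sequence with $\eps\to0$ and $\langle|Q_j-s|\rangle_0\to0$, for a constant $s\in[0,D]$.

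Averaging $Q_j$ over one or both samples shows that $\eps^2\sum_i\theta_im_i^0\to s$ in $\langle\cdot\rangle_0$-probability, and that $\eps^2\sum_i(m^0_i)^2\to s$. Therefore
\[
\E_y\big(\langle\Lambda_\pm\rangle_0-\Lambda_\pm(m^0)\big)^2
=\Big\langle\prod_i(1+\eps^2\theta^1_i\theta^2_i)\Big\rangle_0-2\Big\langle\prod_i(1+\eps^2\theta_im^0_i)\Big\rangle_0+\prod_i\big(1+\eps^2(m^0_i)^2\big)\to0\,.
\]
By the central limit theorem the pair $\Lambda_\pm(m^0)$ converges in law to $\exp(\pm\sqrt s\,\zeta-s/2)$, the pair of likelihood ratios of the scalar channel. The bounded second moments allow us to pass to the limit in (\ref{eq:two}).
\end{proof}

\subsection{Concentration of the local overlaps}

We say that $(t,h)$ is \emph{$K$-smooth} if, for all $u\in[0,1]^M$ and $0\le\lambda\le1/K$,
\begin{equation}
F(t,h+\lambda Wu)-F(t,h)\ \le\ \lambda\,u\cdot s+K\lambda^2M\,.
\label{eq:smooth}
\end{equation}

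\begin{lemma}\label{lem:conc}
For fixed $K$, we have $\sum_j\E\langle|Q_j-s_j|\rangle=o(M)$ uniformly over $K$-smooth points.
\end{lemma}

\begin{proof}
\emph{Thermal fluctuations.} Take $u=\one$ and $\lambda\to0$ in (\ref{eq:smooth}). By (\ref{eq:immse}), $\sum_{i,i'}w_iw_{i'}\E c_{ii'}^2\le2KM$. Let $V_j=\sum_{i,i'}W_{ij}W_{i'j}c_{ii'}^2$. If $w_i\ge\eps$ then $\sum_jW_{ij}W_{i'j}\le\eps^2w_{i'}\le\eps w_iw_{i'}$. The workers $i$ with $w_i<\eps$ contribute at most $\eps DN$ to $\sum_jV_j$. Hence $\sum_j\E V_j=O(\eps M)$. By the Cauchy-Schwarz inequality,
\[
\langle(Q_j-S_j)^2\rangle=V_j+2\sum_{i,i'}W_{ij}W_{i'j}c_{ii'}m_im_{i'}\le V_j+2D\sqrt{V_j}\,,
\]
so $\sum_j\E\langle|Q_j-S_j|\rangle=o(M)$. It remains to control $S_j-s_j$.

\emph{Concentration of the likelihood ratio.} For fixed $h'$, the variable $\log\mathcal Z(h')$ is sub-Gaussian about its mean, with variance proxy $O(M)$. To see this, condition on $\theta$, $v$ and the kept set. Then $\log\mathcal Z(h')$ is a function of $O(M/\eps^2)$ independent answers, each of which can change it by $O(\eps)$, and of independent standard Gaussians, in which it is $O(\sqrt M)$-Lipschitz.

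The conditional mean changes by $O(1)$ when one $\theta_i$ or $v_j$ changes. Indeed, this moves the laws of $O(\eps^{-2})$ answers by $O(\eps)$ each in total variation, and shifts at most one $X_i$ by $O(1)$. Adding a task $j$ changes the conditional mean by $\E\log\langle\Lambda\rangle_0$, with $\Lambda$ evaluated at the true answers to $j$. This is $O(1)$ as well, by Jensen's inequality: move the average over these answers inside the logarithm for an upper bound, and move the averages over the sample and its label outside for a lower bound. The bounded-differences inequality and Gaussian concentration now give the claim.

\emph{A net.} Given $u\in\{0,1\}^M$, retain each of its ones with probability $\eps$, and call the result $u'$. Each coordinate of $Wu'/\eps$ has mean $(Wu)_i$ and variance at most $\eps D$. So some outcome has at most $3\eps M$ ones and satisfies $\|Wu'/\eps-Wu\|_1\le3N\sqrt{\eps D}$. Let $d(u)$ be this vector $Wu'/\eps$ with its coordinates truncated at $D$. Then $\|d(u)-Wu\|_1=o(M)$, and $d$ takes only $e^{o(M)}$ values. The sub-Gaussian bound gives, for $\lambda\le1/K$,
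\begin{equation}
\E\max_u\big|2\log\mathcal Z(h+\lambda d(u))-F(t,h+\lambda d(u))\big|=o(M)\,.
\label{eq:uniform}
\end{equation}

\emph{Fluctuations of the disorder.} Now let $u_j$ be the indicator of $S_j>s_j$. This vector is a function of the observations at $(t,h)$. Conditionally on these observations, continue each $X_i$ for a further time $\lambda d_i(u)$. The conditional mean of the increment of $\log\mathcal Z$ is the divergence, from the standard Gaussian law, of the law of the normalized increments of the $X_i$. Such a divergence is at least half the squared norm of the mean, which here gives $\frac12\sum_i\lambda d_i(u)m_i^2$. Since $F$ is $1$-Lipschitz for $\|\cdot\|_1$, (\ref{eq:uniform}) and (\ref{eq:smooth}) yield
\[
\lambda\,\E[u\cdot S]\ \le\ \E F(t,h+\lambda Wu)-F(t,h)+o(M)\ \le\ \lambda\,\E[u\cdot s]+K\lambda^2M+o(M)\,.
\]
Thus $\sum_j\E(S_j-s_j)_+\le K\lambda M+o(M)/\lambda$. We conclude by letting $\lambda\to0$ after $\eps\to0$, as $\E|S_j-s_j|=2\,\E(S_j-s_j)_+$.
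\end{proof}

\subsection{Interpolation}

\begin{proof}[Proof of Theorem \ref{thm:rs}]
For $y\in[G(0),G(D+1)]^M$ let
\[
\Xi(t,y)=F\big(t,h+(1-t)Wy\big)-(1-t)\sum_jB(y_j)\,,\qquad \Xi(t)=\max_y\Xi(t,y)\,.
\]
Then $\Xi(1)=F(h)$. At $t=0$ the workers decouple. The control answers of worker $i$, multiplied by the true labels, have a sum $\Sigma_i$ and likelihood ratio $\exp(\eps\theta\Sigma_i-g_i\theta^2/2+O(\eps))$. By the central limit theorem and bounded second moments, this worker contributes $\Psi_\theta(g_i+h_i+(Wy)_i)+o(1)$ to the free energy. Hence $\Xi(0)=\max U_h+o(M)$.

Fix $t<1$ and a maximizer $y$, and evaluate $s$ at the point $(t,h+(1-t)Wy)$. We have $\partial_{y_j}\Xi=(1-t)(s_j-G^{-1}(y_j))$ and $s_j\in[0,D]$. This forces $y_j=G(s_j)$, also at the lower end of the interval, and it excludes the upper end. For small $\lambda$ we may thus compare $y$ with $y+\lambda u/(1-t)$. Since $B''$ is bounded on $[G(0),G(D+1)]$, the comparison shows that the point is $K$-smooth with $K=O(1/(1-t))$.

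The function $\Xi(t)$ is $O(M)$-Lipschitz. Where it is differentiable, its derivative is that of $\Xi(\cdot,y)$ at a maximizer:
\[
\Xi'(t)=\sum_j\big[\delta_j-s_jy_j+B(y_j)\big]=\sum_j\big[\delta_j-\Psi_v(s_j)\big]\,.
\]
By Lemmas \ref{lem:cavity} and \ref{lem:conc} this is $o(M)$, uniformly for $t$ bounded away from $1$. Therefore $\Xi(1)-\Xi(0)=o(M)$.
\end{proof}

\subsection{The lower bound \label{sec:converse}}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
If $M<1/\eps$, each task has $O(1/\eps)$ answers. Even with $\theta$ known they carry information $O(\eps)$ on its label, so $\ER\ge\err(0)-o(1)\ge\ER^*-o(1)$. Assume from now on that $M\ge1/\eps$.

Fix a large $D$ and a small $\gamma>0$. At most $LM/D$ tasks have a load above $D$. Reveal their labels, count their answers as control answers, and set their columns of $W$ to zero. The assumptions of this section now hold, and $g_i+w_i\le R$.

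\emph{The error is governed by a maximizer of the potential.} Let $\lambda=\gamma/(D+1)$, and let $z$ maximize $F(\lambda Wz)-\lambda\|z\|_2^2/2$ over $[0,D+1]^M$. Put $h=\lambda Wz$. As in the previous proof, $z$ equals the vector $s$ at $(1,h)$, and this point is $(1/\lambda)$-smooth. Extra observations can only lower the Bayes error, so Lemmas \ref{lem:cavity} and \ref{lem:conc} give $M\cdot\ER\ge\sum_j\err(s_j)-LM/D-o(M)$.

Let $h^+=h+\lambda w$, so that $h^+\le\gamma w$. Let $(a,b)$ maximize $U_{h^+}$, with $a=T(g+h^++Wb)$ and $b=G(\sigma)$, where $\sigma=W^Ta$. For $u\in\{0,1\}^M$ we have $h^+-\lambda Wu\ge h$, and $\nabla F$ is coordinatewise non-decreasing by (\ref{eq:immse}). With Theorem \ref{thm:rs} we obtain
\[
\lambda\,u\cdot s\le F(h^+)-F(h^+-\lambda Wu)\le U_{h^+}(a,b)-U_{h^+-\lambda Wu}(a,b)+o(M)=\lambda\,u\cdot\sigma+o(M)\,.
\]
Hence $\sum_j(s_j-\sigma_j)_+=o(M)$, and
\begin{equation}
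\ER\ \ge\ \frac1M\sum_j\err(\sigma_j)-\frac LD-o(1)\,.
\label{eq:lower}
\end{equation}
If no task has a load above $D$, then $g=0$ and the term $L/D$ can be omitted.

\emph{The maximizer yields a plan.} We represent the side information $k=g+h^+$ by a few heavily loaded tasks. Since $\Psi_v(s)/s\to1$, we can choose $s_\infty>D$ with $(1+\gamma)\Psi_v(s_\infty)\ge s_\infty$ and $(1+\gamma)^2L\le\gamma s_\infty$. Let $M\omega$ have a mass $W_{ij}$ at $(a_i,\sigma_j)$ for each remaining pair $(i,j)$, and a mass $(1+\gamma)k_i$ at $(a_i,s_\infty)$ for each worker $i$.

Each worker carries a mass of at most $R'=(1+\gamma)^2R$, and $0<a_i\le T(R')$. It follows that $\sum\omega\le(1+\gamma)^2L$ and $n(s_\infty)\le\gamma$. For $0<s\le D$, the number $n(s)$ is the fraction of tasks with $\sigma_j=s$.

We check (\ref{eq:lp}) with $R'$ in place of $R$. Given $x(\cdot)$ and $y(\cdot)$, put $x_i=x(a_i)$ and $y_j=y(\sigma_j)$, with $y_j=b_j$ if $\sigma_j=0$. The inequality $U_{h^+}(a,b)\ge U_{h^+}(x,y)$ reads
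\begin{equation}
\sum_{i,j}W_{ij}(a_ib_j-x_iy_j)-\sum_j\big[B(b_j)-B(y_j)\big]+k\cdot(a-x)\ \ge\ \sum_i\big[A(a_i)-A(x_i)\big]\,.
\label{eq:opt}
\end{equation}
Multiply (\ref{eq:lp}) by $M$ and move its task terms to the left. Its worker term is at most the right side of (\ref{eq:opt}). Its terms with $s\le D$ are exactly the first two sums of (\ref{eq:opt}). For the terms with $s=s_\infty$, write $k\cdot x=\xi\,k\cdot a$. By (\ref{eq:ray}) they add up to at least
\[
(1+\gamma)(k\cdot a)(1-\xi)\,\Psi_v(s_\infty)/s_\infty\ \ge\ k\cdot(a-x)\,.
\]
So (\ref{eq:lp}) holds, and $\omega/(1+\gamma)$ is feasible for $((1+\gamma)L,R')$. Its value is at most $M^{-1}\sum_j\err(\sigma_j)+\gamma$. By (\ref{eq:lower}),
\[
\ER\ \ge\ \ER^*\big((1+\gamma)L,(1+\gamma)^2R\big)-\gamma-L/D-o(1)\,,
\]
and Lemma \ref{lem:lp}(c) finishes the proof.
\end{proof}

\section{Reaching the Optimum by Message Passing \label{sec:upper}}

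\subsection{State evolution}

Consider a sequence of graphs, with $\eps\to0$, whose workers and tasks are divided into a fixed finite number of groups. Suppose that the load between any one vertex of group $c$ and the whole group $c'$ converges, uniformly, to a number $w_{cc'}$. Starting from $\hat v^0_{j\to i}=0$, we iterate
\begin{equation}
\hat\theta^\tau_{i\to j}=f^\tau_i\Big(\eps\sum_{j'\in\partial i\setminus j}Y_{ij'}\hat v^{\tau-1}_{j'\to i}\Big)\,,\qquad
\hat v^\tau_{j\to i}=f^\tau_j\Big(\eps\sum_{i'\in\partial j\setminus i}Y_{i'j}\hat\theta^\tau_{i'\to j}\Big)\,.
\label{eq:mp}
\end{equation}
Here $\partial$ denotes the set of neighbours, and each $f$ is a polynomial that depends only on $\tau$ and on the group. One iteration costs $O(1)$ operations per answer. The estimate of $v_j$ is the sign of $2H_j+\log\frac{1-\beta}\beta$, where $H_j=\eps\sum_{i\in\partial j}Y_{ij}\hat\theta^\tau_{i\to j}$. The associated state evolution starts from $y^0=0$ and reads
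\begin{equation}
x^\tau_c=T\Big(\sum_{c'}w_{cc'}y^{\tau-1}_{c'}\Big)\,,\qquad s^\tau_c=\sum_{c'}w_{cc'}x^\tau_{c'}\,,\qquad y^\tau_c=G(s^\tau_c)\,.
\label{eq:se}
\end{equation}

\begin{lemma}\label{lem:se}
For every $\tau$ and $\eta>0$ the polynomials can be chosen so that each task of each group $c$ is mislabelled with probability at most $\err(s_c^\tau)+\eta+o(1)$.
\end{lemma}

\begin{proof}
We follow the moment method of \cite{BLM}. First run (\ref{eq:mp}) on the universal cover of the graph, with the DS model sampled afresh on this tree. Given $v_j$, the terms $\eps Y_{ij}\hat\theta_{i\to j}$ are independent. They have mean $\eps^2v_j\E[\theta_i\hat\theta_{i\to j}]$, second moment $\eps^2\E\hat\theta_{i\to j}^2$, and $k$-th moments $O(\eps^k)$. Suppose that $\E[\theta_i\hat\theta_{i\to j}]$ and $\E\hat\theta^2_{i\to j}$ have a common limit $x_{c'}$ for $i$ in group $c'$. Then the conditional moments of the sum converge to those of $sv_j+\sqrt s\,\zeta$, with $s=\sum_{c'}w_{cc'}x_{c'}$.

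Take for $f_j^\tau$ the orthogonal projection of $v$ on the polynomials of degree at most $q$ in $sv+\sqrt s\,\zeta$. Then $\E[vf]=\E f^2=:G_q(s)$, so the supposition passes to the outgoing messages. The same applies to the workers. By induction we obtain (\ref{eq:se}) with $G_q$ and $T_q$ in place of $G$ and $T$. We have $G_q\le G$, and $G_q\ge2\E[vf]-\E f^2$ for any fixed polynomial $f$ of degree at most $q$. Polynomials are dense in $L^2$ of the scalar channel, so $G_q(s_q)\to G(s)$ whenever $q\to\infty$ and $s_q\to s$, and likewise for $T_q$. This proves the lemma on the tree.

It remains to compare the joint moments of $v_j$ and $H_j$ on the tree and on the graph. Such a moment is a sum of monomials in the variables $\eps Y$, with bounded coefficients. Each monomial is supported on a subtree of the cover that contains the root and has bounded size, and each subtree supports boundedly many monomials. If the subtree projects injectively to the graph, the two expectations agree.

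In both models, given $\theta$ and $v$, each distinct edge of a monomial contributes a factor $O(\eps^2)$, whether it appears once or several times. Suppose a subtree with $k$ vertices projects onto $k'<k$ vertices. All degrees are $O(\eps^{-2})$, so there are $O(\eps^{-2(k'-1)})$ such subtrees. The projection is locally injective, so its image contains a cycle and has at least $k'$ edges. The subtree itself has $k-1\ge k'$ edges. In either model these terms therefore total $O(\eps^2)$. The limit laws are determined by their moments, and the lemma follows.
\end{proof}

\subsection{The coupled assignment}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Lemma \ref{lem:lp}(c), for small $\gamma>0$ there is a plan feasible for $(L/(1+\gamma)^2,R/(1+\gamma))$ whose value is at most $\ER^*(L,R)+\eta/2$. List its levels as $a_k$ and its signal-to-noise ratios as $s_l$. Write $\omega_{kl}$, $p_k$, $n_l$ for the corresponding weights, and $b_l=G(s_l)$.

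\emph{The graph.} Take integers $1\ll J\ll J'$ and let $M_0=\lfloor M/(J'+4J)\rfloor$. For $1-2J\le z\le J'+2J$ form a group $(l,z)$ of $\lfloor n_lM_0\rfloor$ tasks. The remaining tasks get no answers and are guessed from the prior. For $1-J\le z\le J'+J$ form a group $(k,z)$ of $\lfloor p_kM_0\rfloor$ workers. Whenever $|z-z'|\le J$, give each worker of group $(k,z)$
\[
\left\lfloor\frac{(1+\gamma)\,\omega_{kl}}{(2J+1)\,p_k\,\eps^2}\right\rfloor
\]
tasks of group $(l,z')$, dealt in cyclic order. This is possible if $M\ge C/\eps^2$, and each worker's load is at most $R$.

Call $(l,z)$ a boundary group if $z\le0$ or $z>J'$. For each boundary group, hire a further group of $O(M_0)$ fully loaded workers, which adds a load $s_l/T(0)+o(1)$ to each of its tasks. The total number of workers is at most $LM/((1+\gamma)R)+O(JM/J')$. So for large $J'$ we have an $(L,R)$-assignment, and Lemma \ref{lem:se} applies to it.

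\emph{A comparison system.} Since $x^\tau\ge T(0)$, the boundary groups have $y^\tau\ge b_l$ for all $\tau\ge1$. Let a bar denote the average over positions $z-J,\dots,z+J$. By monotonicity, the state evolution from then on dominates the recursion
\begin{equation}
x_{k,z}\leftarrow\min\Big\{a_k,\ T\Big(\frac{1+\gamma}{p_k}\sum_l\omega_{kl}\,\bar y_{l,z}\Big)\Big\}\quad(z\in\mathbb Z)\,,\qquad
y_{l,z}\leftarrow\min\Big\{b_l,\ G\Big(\frac{1+\gamma}{n_l}\sum_k\omega_{kl}\,\bar x_{k,z}\Big)\Big\}\quad(z\ge1)\,,
\end{equation}
in which $y_{l,z}$ is held at $b_l$ for $z\le0$ and starts from $0$ for $z\ge1$. This recursion does not depend on $J'$. Its iterates increase to a fixed point that is non-increasing in $z$. As $z\to-\infty$ the fixed point tends to $(a_k,b_l)$, by Lemma \ref{lem:lp}(a). Let $(x_k^\infty,y_l^\infty)$ be its limit as $z\to+\infty$.

\emph{The fixed point is close to the plan.} If $x_{k,z+1}<x_{k,z}$, then the truncation is inactive at $z+1$. So convexity of $A$, and in the same way of $B$, gives for all $z$
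\begin{align*}
p_k\big[A(x_{k,z})-A(x_{k,z+1})\big]&\ge(1+\gamma)\sum_l\omega_{kl}\,\bar y_{l,z+1}\,(x_{k,z}-x_{k,z+1})\,,\\
n_l\big[B(y_{l,z})-B(y_{l,z+1})\big]&\ge(1+\gamma)\sum_k\omega_{kl}\,\bar x_{k,z+1}\,(y_{l,z}-y_{l,z+1})\,.
\end{align*}
Telescoping $\bar x_{k,z}y_{l,z}$, and using that the averaging window is symmetric, we find
\[
a_kb_l-x_k^\infty y_l^\infty=\sum_z\big[\bar x_{k,z+1}(y_{l,z}-y_{l,z+1})+\bar y_{l,z}(x_{k,z}-x_{k,z+1})\big]\,.
\]
Moreover $\bar y_{l,z}-\bar y_{l,z+1}\le1/(2J+1)$. Put $\Omega=\sum_{k,l}\omega_{kl}(a_kb_l-x_k^\infty y_l^\infty)$, and sum the two inequalities over $z$, $k$ and $l$. By (\ref{eq:lp}) the left sides add up to at most $\Omega$. Hence
\[
\Omega\ \ge\ (1+\gamma)\Big(\Omega-\frac L{2J+1}\Big)\,,\qquad\text{so that}\qquad\Omega\le\frac{(1+\gamma)L}{\gamma(2J+1)}\,.
\]
Since $\Omega\ge\sum_{k,l}\omega_{kl}a_k(b_l-y_l^\infty)$, it follows that $y_l^\infty\to b_l$ as $J\to\infty$.

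Choose $J$, then $J'$, then the number of iterations $\tau$ large. Every group $(l,z)$ with $1\le z\le J'$ then has $s^\tau$ at least $s_l$, up to an arbitrarily small error. The boundary groups hold a fraction $O(J/J')$ of the tasks. By Lemma \ref{lem:se}, the error rate exceeds the value of the plan by at most $\eta/2$ when $\eps$ is small.
\end{proof}

\section{Regions of Optimality of Regular Assignments \label{sec:regions}}

In this section $\beta=1/2$. Let $\ER^{\rm reg}(L,R)$ be the infimum of $\liminf_{\eps\to0}\ER$ over all regular sequences of assignments and all estimators. Let $s^*$ be the smallest solution of
\begin{equation}
s=L\,T\big(R\,G(s)\big)\,.
\end{equation}
This is the fixed point that AMP reaches in \cite{SZ}. By Lemma \ref{lem:se}, message passing comes arbitrarily close to $\err(s^*)$ on every regular sequence. With Theorem \ref{thm:main}(a) this gives $\ER^*\le\ER^{\rm reg}\le\err(s^*)$. Finally, let $I(s)=(s-\Psi_v(s))/2$ be the mutual information of the scalar channel for $v$, with $I^{-1}=\infty$ on $[\log2,\infty)$.

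\begin{theorem}\label{thm:regions}
Let $\beta=1/2$.

(a) For every $P_\theta$ as in section \ref{sec:model} and every $R$, there is $L_0$ such that $\ER^*=\ER^{\rm reg}=\err(s^*)$ for all $L\ge L_0$.

(b) For fixed $P_\theta$ and $R$, as $L\to0$,
\[
\frac{2\pi}L\Big(\frac12-\ER^*\Big)^2\to\max_{0\le g\le1}(1-g)\,T(gR)\,,\qquad
\frac{2\pi}L\Big(\frac12-\ER^{\rm reg}\Big)^2\to T(0)\,.
\]

(c) Let $P_\theta=(1-\mu)\delta_0+\mu\delta_1$, $L=\ell/\mu$ and $R=2\kappa\log(1/\mu)$, with $\ell>0$ and $\kappa>1$ fixed. As $\mu\to0$,
\begin{equation}
\ER^*\to\err\Big(\min\Big\{\ell,\ I^{-1}\Big(\frac{\kappa-1}{2\kappa}\,\ell\Big)\Big\}\Big)<\frac12\,,
\label{eq:hammer}
\end{equation}
whereas $\err(s^*)\to1/2$. If $2I(\ell)>(1-1/\kappa)\ell$, then also $\ER^{\rm reg}\to1/2$.
\end{theorem}

In (b), $g$ is the share of the budget spent on a few tasks that then serve as control questions. The first limit is strictly larger than the second if, for instance, $R\,{\rm Var}(\theta)^2>(\E\theta)^2$. In (c), a fraction $1/\kappa$ of the information $\ell/2$ available per task is used up in identifying the reliable workers. Formula (\ref{eq:hammer}) says that all the rest can be delivered to the labels, up to the performance of an oracle that knows $\theta$.

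The proofs use the explicit expressions
\begin{equation}
\err(s)=P(\zeta>\sqrt s)\,,\qquad \err'(s)=-\frac{e^{-s/2}}{\sqrt{8\pi s}}\,,\qquad 1-G(s)=e^{-s/2}\,\E\,{\rm sech}(\sqrt s\,\zeta)\,.
\label{eq:explicit}
\end{equation}
The last one follows from $G(s)=\E\tanh(s+\sqrt s\,\zeta)$ by a change of measure. Together with the heat equation, it shows that $1-G$, $G'$ and $G''$ are $O(e^{-s/2})$.

\subsection{Large budgets}

\begin{proof}[Proof of Theorem \ref{thm:regions}(a)]
Constants here depend only on $P_\theta$ and $R$. Note that $s^*\ge LT(0)$ is large with $L$. The function $c(b)=1/T(Rb)$ is smooth on $[0,1]$ and at least $1$. With $b^*=G(s^*)$, it lies above a concave parabola
\[
q(b)=c(b^*)+c'(b^*)(b-b^*)-C(b-b^*)^2\,.
\]
For a feasible plan, Lemma \ref{lem:lp}(a) gives $1/a\ge q(\bar b(a))$. Jensen's inequality then yields
\[
L\ \ge\ \sum_{a,s}\omega(a,s)\,a\,q(G(s))=\sum_sn(s)f(s)\,,\qquad f(s)=s\,q(G(s))\,.
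\]
We have $f(s^*)=L$, and $1/2\le f'(s^*)=O(1)$ for large $L$. Let $\lambda=f'(s^*)/|\err'(s^*)|$ and $\phi=f+\lambda\err$, so that $\phi'(s^*)=0$. By (\ref{eq:explicit}),
\[
|f''(s)|=O\big((1+s)e^{-s/2}\big)\,,\qquad \lambda\err''(s)\ge\tfrac14\sqrt{s^*/s}\ e^{(s^*-s)/2}\,.
\]
So for large $L$ the function $\phi$ is convex on $[0,(s^*)^2]$. For larger $s$ we have $\phi(s)\ge s/2$, while $\phi(s^*)=O(s^*)$ because $\err\le2|\err'|$. Hence $s^*$ is a global minimizer of $\phi$. Averaging $\phi(s)\ge\phi(s^*)$ with weights $n(s)$ gives $\sum_sn(s)\err(s)\ge\err(s^*)$.
\end{proof}

\subsection{Small budgets}

\begin{proof}[Proof of Theorem \ref{thm:regions}(b)]
We have $1/2-\err(s)\le\sqrt{s/2\pi}$, and the two sides are equivalent as $s\to0$. Fix $\delta>0$. In a feasible plan the tasks with $s>\delta$ have total weight at most $L/\delta=o(\sqrt L)$. If a level $a$ spends a share $g$ of its load on them, Lemma \ref{lem:lp}(a) gives $a\le T(R(g+G(\delta)))$. Therefore
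\[
\sum_{s\le\delta}n(s)\,s\ \le\ L\max_g\,(1-g)\,T\big(R(g+G(\delta))\big)\,.
\]
Concavity of the square root, and then $\delta\to0$, give the upper bound on $1/2-\ER^*$.

Conversely, take the single level $a=T((1-\delta)gR)$. Spend a share $g$ of the budget on a fixed value $s_\infty$ with $\Psi_v(s_\infty)\ge(1-\delta)s_\infty$, and spread the rest evenly over the other tasks. This plan is feasible by Lemma \ref{lem:lp}(b). A fraction $1-O(L)$ of its tasks have $s\ge(1-g)aL$, which gives the matching lower bound.

For regular sequences we use (\ref{eq:lower}) without the term $L/D$. There $b_j\le G(L)+o(1)$, so $\sigma_j\le L\,T(R(G(L)+\gamma))+o(1)$ for any $\gamma>0$. Together with $s^*\ge LT(0)$ this gives the second limit.
\end{proof}

\subsection{Crowds with few reliable workers}

\begin{proof}[Proof of Theorem \ref{thm:regions}(c)]
Here $o(\cdot)$ refers to $\mu\to0$. The ratio $T(t)/\mu$ is the mean posterior probability of $\theta=1$ given that $\theta=1$, in which case the posterior log-odds are $\log\frac\mu{1-\mu}+t/2+\sqrt t\,\zeta$. So $T(2c\log(1/\mu))/\mu$ tends to $0$ for $c<1$ and to $1$ for $c>1$. Consequently, for fixed $\delta\in(0,1)$,
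\begin{equation}
T^{-1}\big((1-\delta)\mu\big)/R\to1/\kappa\,,\qquad A(a)/R\ge a/\kappa-o(\mu)\quad\text{uniformly in }a<\mu\,.
\label{eq:aon}
\end{equation}

\emph{Lower bound.} All levels are below $\mu$, so a feasible plan has $\sum_sn(s)s\le\ell$. Take $x=y=0$ in (\ref{eq:lp}). With (\ref{eq:aon}) we get $\sum_sn(s)\Psi_v(s)\ge\kappa^{-1}\sum_sn(s)s-o(1)$, and hence
\[
2\sum_sn(s)I(s)\le(1-1/\kappa)\,\ell+o(1)\,.
\]
The function $\err$ is convex in $s$. It is also convex as a function of $I$, since by (\ref{eq:explicit}) the slope
\[
\frac{\err'(s)}{I'(s)}=-\Big(\int_{\mathbb R}e^{-u^2/2s}\,{\rm sech}(u)\,{\rm d}u\Big)^{-1}
\]
increases with $s$. Jensen's inequality in each of the two variables gives the lower bound in (\ref{eq:hammer}).

\emph{Upper bound.} Fix $s$ below the minimum in (\ref{eq:hammer}). Take the single level $(1-\delta)\mu$ and set $\ell'=(1-\delta)\ell$. Put $n(s)=1$ and $n(s_\infty)=(\ell'-s)/s_\infty$, so that $\sum\omega=L$. Since $I\le\log2$, for small $\delta$ and large $s_\infty$ we have $2I(s)+2n(s_\infty)I(s_\infty)<(1-1/\kappa)\ell'$. By (\ref{eq:aon}) and Lemma \ref{lem:lp}(b), condition (\ref{eq:lp}) then holds for small $\mu$. Dividing the plan by $1+n(s_\infty)$ makes it feasible, with a value arbitrarily close to $\err(s)$.

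\emph{Regular sequences.} Bounding the posterior probability by the odds gives $T(t)\le\mu^2e^t/(1-\mu)$. Since $G(s)\le s$ and $R\mu\to0$, it follows that $s^*\le2\ell\mu$ for small $\mu$. Thus $\err(s^*)\to1/2$.

For the last claim we use (\ref{eq:lower}) without the term $L/D$, and neglect terms that vanish as $\eps\to0$. The inequality $U_{h^+}(a,b)\ge U_{h^+}(0,0)$, with $h^+\le\gamma w$ and (\ref{eq:aon}), gives
\[
\sum_j\Psi_v(\sigma_j)+\gamma\sum_j\sigma_j\ \ge\ \sum_iA(a_i)\ \ge\ \frac1\kappa\sum_j\sigma_j-o(1)\,M\,.
\]
On a regular graph $\sigma_j\le\ell$, so by convexity $\Psi_v(\sigma_j)\le\sigma_j(1-2I(\ell)/\ell)$. If $1-2I(\ell)/\ell<1/\kappa$ and $\gamma$ is small, this forces $M^{-1}\sum_j\sigma_j\to0$. Hence $\ER^{\rm reg}\to1/2$.
\end{proof}

\section{Conclusion}

We determined the best error rate of non-adaptive crowdsourcing in the dense limit of the one-coin DS model, for a known, bounded, non-degenerate prior of positive mean and a workload that is a small fraction of the tasks. One family of inequalities, (\ref{eq:lp}), governs both directions. The posterior on any graph yields a plan that satisfies it, and message passing on a coupled graph realizes any plan that satisfies it. In this setting the hard phase of \cite{SZ} is therefore a feature of the uniform assignment. So is the failure of all estimators in the regime of Theorem \ref{thm:regions}(c).

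Several cases are not covered. When each worker answers a large fraction of the tasks, our lower bound still holds, but there may be no room for the coupled construction. We have also not treated priors of zero mean, unknown priors, or the two-coin model, where the overlaps are matrices. Adaptive assignments require new ideas, because the graph then depends on the answers.

\begin{thebibliography}{99}
\bibitem{DS} A.~P. Dawid and A.~M. Skene, Maximum likelihood estimation of observer error-rates using the EM algorithm, J. R. Stat. Soc. C \textbf{28}, 20 (1979).
\bibitem{KOS} D.~R. Karger, S. Oh, and D. Shah, Budget-optimal task allocation for reliable crowdsourcing systems, Oper. Res. \textbf{62}, 1 (2014); arXiv:1110.3564.
\bibitem{LPI} Q. Liu, J. Peng, and A. Ihler, Variational inference for crowdsourcing, NIPS (2012).
\bibitem{Ok} J. Ok, S. Oh, J. Shin, and Y. Yi, Optimal inference in crowdsourced classification via belief propagation, arXiv:1602.03619.
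\bibitem{GLZ} C. Gao, Y. Lu, and D. Zhou, Exact exponent in optimal rates for crowdsourcing, arXiv:1605.07696.
\bibitem{LSI} Q. Liu, M. Steyvers, and A. Ihler, Scoring workers in crowdsourcing: how many control questions are enough?, NIPS (2013).
\bibitem{KO} A. Khetan and S. Oh, Achieving budget-optimality with adaptive schemes in crowdsourcing, arXiv:1602.03481.
\bibitem{SZ} C. Schmidt and L. Zdeborov\'a, Dense limit of the Dawid-Skene model for crowdsourcing and regions of sub-optimality of message passing algorithms, arXiv:1803.04924.
\bibitem{LKZ} T. Lesieur, F. Krzakala, and L. Zdeborov\'a, Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications, arXiv:1701.00858.
\bibitem{Miolane} L. Miolane, Fundamental limits of low-rank matrix estimation: the non-symmetric case, arXiv:1702.00473.
\bibitem{Li} Z. Li, Almost sharp equivalence between approximate message passing and low-degree polynomials, arXiv:2609.06988.
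\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, and A.~S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.
\bibitem{BR} J.~K. Behne and G. Reeves, Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity, AISTATS (2022).
\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborov\'a, Low-rank matrix estimation with inhomogeneous noise, arXiv:2208.05918.
\bibitem{BM} J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, Probab. Theory Relat. Fields \textbf{174}, 1133 (2019).
\bibitem{Mourrat} J.-C. Mourrat, Nonconvex interactions in mean-field spin glass models, Probab. Math. Phys. \textbf{2}, 281 (2021).
\bibitem{BaMu} A. Basak and S. Mukherjee, Universality of the mean-field for the Potts model, Probab. Theory Relat. Fields \textbf{168}, 557 (2017).
\bibitem{KRU} S. Kudekar, T. Richardson, and R. Urbanke, Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC, IEEE Trans. Inf. Theory \textbf{57}, 803 (2011).
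\bibitem{Yedla} A. Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister, A simple proof of Maxwell saturation for coupled scalar recursions, IEEE Trans. Inf. Theory \textbf{60}, 6943 (2014).
\bibitem{Barbier} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, and L. Zdeborov\'a, Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula, arXiv:1606.04142.
\bibitem{RU} T. Richardson and R. Urbanke, \emph{Modern Coding Theory} (Cambridge University Press, 2008).
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{PP} M. Payar\'o and D.~P. Palomar, Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels, IEEE Trans. Inf. Theory \textbf{55}, 3613 (2009).
\bibitem{BLM} M. Bayati, M. Lelarge, and A. Montanari, Universality in polytope phase transitions and message passing algorithms, Ann. Appl. Probab. \textbf{25}, 753 (2015).
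\end{thebibliography}

\end{document}
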